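# The infectious period distribution determines when immediate isolation is optimal under resource constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Adu-Boahen, Day, Plank and Hurford (2026) proved that, in a deterministic SIR model with imported infections and limited resources, the optimal community and traveller isolation controls start at their maximum levels and switch off at most once. We extend this theorem to general latent and infectious periods and to finite stochastic populations. We assume that the transmission rate and the prevalence among travellers do not increase, that infectiousness is constant during the infectious period, and that the initial cases are newly infectious. Suppose that the infectious period has an increasing failure rate and coefficient of variation $c$. In the deterministic model, immediate implementation with the community isolation budget multiplied by $2/(1+c^2)\le 2$ gives, at every time, no more cumulative infections than any control within the original budget. This factor is best possible. We also find the exact factor for decreasing failure rates, and show that the exponential is the only finite-mean distribution for which factor one works for all parameter values. In the stochastic model with exponential infectious periods, immediate implementation is optimal among all adaptive policies, at all times and with probability one under a coupling. For increasing failure rates, the same comparison holds with factor $(1+\varepsilon)2/(1+c^2)$, except with a probability that is exponentially small in the budget.

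## 1 Introduction

A region that can isolate only a limited number of people must decide when to use this capacity. Optimal isolation in closed SIR populations was studied by Abakuks (1973) and Wickwire (1975), who assigned a cost to isolation. Hansen and Day (2011) instead fixed the total resources, and found that the optimal timing need not be unique. Delay can be optimal for other objectives, such as epidemic duration (Bolzoni et al., 2017), and for measures that reduce contact in the whole population (Britton and Leskelä, 2023).

The closest result to ours is Theorem 1 of Adu-Boahen et al. (2026). Their model has imported infections, a fixed horizon, and separate budgets for community members and travellers. Using Pontryagin's principle, they show that each optimal control is maximal on an initial interval and zero afterwards. The model is deterministic, with constant parameters, no latent period and exponential infectious periods. They leave a stochastic version for future work.

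The exponential assumption makes every infectious person equally valuable to isolate. With other distributions, resources spent now may go to people who are about to recover, while the same resources spent later could go to new cases. The goal of our study is to determine how much this can matter. We ask by what factor the community budget must be enlarged for immediate implementation to do at least as well as every other schedule, at every time.

Theorem 1 gives such a factor $\rho$, which depends only on the infectious period distribution. For exponential periods $\rho=1$, and we recover the earlier theorem with explicit switching times, uniqueness, and optimality for all horizons at once. Theorem 2 shows that $\rho$ is best possible when the failure rate is monotone, and that the earlier theorem fails, for some parameter values, under every non-exponential distribution. Theorem 3 treats finite stochastic populations with exponential or increasing-failure-rate infectious periods. All results are under the assumptions of Section 2.1.

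Several of our tools are borrowed. Comparing a simple rule that has extra resources with an optimal rule is the resource augmentation idea of Sleator and Tarjan (1985). We use the infection thresholds of Sellke (1983), random time changes (Ethier and Kurtz, 1986), and the ageing classes of Barlow and Proschan (1975). The proof of Theorem 3(a) is in the spirit of the event-count comparisons of Glasserman and Yao (1992).

## 2 Model

### 2.1 Epidemic and resource dynamics

We add isolation and importation to a model of Kermack and McKendrick (1927) type on $[0,T]$. An infected community member has a latent period $\ell\ge0$ with an arbitrary distribution. This is followed by an independent infectious period $L>0$, with $G(a)=\mathbb P(L>a)$ and mean $m<\infty$. A person's *age* is the time since they became infectious. An infected traveller remains infectious for a time with survival function $H$. The dynamics are

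$$\dot S=-\beta(t)S(I_1+I_2),\qquad J(t)=S(0)-S(t),\tag{1}$$

$$N(t)=I_1(0)+\mathbb E[J(t-\ell)],\tag{2}$$

$$I_1(t)=\int_{[0,t]}G(t-s)\,e^{-\int_s^t u_1}\,dN(s),\tag{3}$$

$$I_2(t)=I_2(0)H(t)+\int_0^tH(t-s)\,p(s)\theta(s)\bigl(1-u_2(s)\bigr)\,ds,\tag{4}$$

$$\dot U_1=u_1I_1,\qquad \dot U_2=\theta u_2,\qquad U_1(0)=U_2(0)=0.\tag{5}$$

Here $S$ counts susceptibles, and $I_1$ and $I_2$ count unisolated infectious community members and travellers. The function $J$, taken to be zero at negative times, counts community infections, and $N$ counts onsets of infectiousness. The measure $dN$ has an atom $I_1(0)>0$ at zero, so the initial cases have age zero. This is no restriction when $L$ is exponential.

The traveller arrival rate $\theta(t)>0$ is bounded and measurable. **The transmission rate $\beta(t)>0$ and the infected proportion of travellers $p(t)\in(0,1)$ are non-increasing** and right-continuous. The model of Adu-Boahen et al. (2026) is the case $\ell=0$, $G(a)=e^{-\mu a}$, $H(a)=e^{-\gamma a}$, with $\beta,p,\theta$ constant.

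The kernel in (3) is non-decreasing in $s$ and takes values in $[0,1]$. Hence, for fixed $u_1$, two onset curves $N,\tilde N$ give prevalences satisfying

$$|I_1(t)-\tilde I_1(t)|\le2\sup_{s\le t}|N(s)-\tilde N(s)|.\tag{6}$$

Picard iteration therefore gives a unique solution of (1)–(5).

### 2.2 Resource constraints and objective

Controls are measurable, with $0\le u_1\le u_{1\max}$ and $0\le u_2\le u_{2\max}$, where $u_{1\max}>0$ and $0<u_{2\max}<1$. A control is *admissible* if $U_i(T)\le U_{i\max}$ for $i=1,2$, where $U_{i\max}>0$. We abbreviate $\bar u=u_{1\max}$ and $K=U_{1\max}$. The objective is to make $J$ small.

An *on–off control* has $u_i=u_{i\max}$ up to some time $\tau_i\in[0,T]$ and $u_i=0$ afterwards. *Immediate implementation with community budget $K^*$* is the on–off control for which $\tau_1$ is the first time that $U_1=K^*$, and $\tau_2$ is the first time that $U_2=U_{2\max}$. We set $\tau_i=T$ if the budget is never exhausted. Asterisks denote quantities under this control.

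We will use the cumulative variables

$$A(t)=\int_0^tI_1,\qquad B(t)=\int_0^tI_2,\qquad \Lambda(t)=\int_0^t\beta\,(I_1+I_2).$$

In particular, $J=S(0)(1-e^{-\Lambda})$.

### 2.3 Stochastic formulation

In the stochastic model, the initial values and budgets are integers. Following Sellke (1983), each susceptible has an independent unit exponential threshold and is infected when $\Lambda$ reaches it. Latent and infectious periods are independent, with the distributions above. Each infectious community member is isolated at rate $u_1(t)$. Travellers arrive as a Poisson process of rate $\theta(t)$ and are quarantined with probability $u_2(t)$. An admitted traveller is infectious with probability $p(t)$. The variables $J,N,U_1,U_2$ are now counts.

A *policy* chooses $u_1(t),u_2(t)$ within their bounds, as measurable functions of $t$, an independent random seed, and the complete history before $t$. This history includes undetected infections. The policy must set $u_i=0$ once $U_i=U_{i\max}$. Whenever two epidemics are coupled, each person has the same threshold and latent period in both.

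### 2.4 Definition of the budget factor

For $G(a)>0$, let

$$M_a(w)=\frac1{G(a)}\int_0^wG(a+y)\,dy,\qquad m(a)=M_a(\infty).$$

Thus $M_a(w)$ is the expected infectious time prevented over the next $w$ days by isolating a person of age $a$. Products $G(a)M_a(w)$ are zero when $G(a)=0$. Define

$$\overline M(w)=\sup_aM_a(w),\qquad \underline M(w)=\inf_{b>0}\frac{\int_0^bG(a)M_a(w)\,da}{\int_0^bG(a)\,da},\qquad \rho=\sup_{0<w<\infty}\frac{\overline M(w)}{\underline M(w)}\ \ge1.$$

The period $L$ has an *increasing failure rate* (IFR) if, for each $y$, the ratio $G(a+y)/G(a)$ is non-increasing in $a$ on $\{G>0\}$. It has a *decreasing failure rate* (DFR) if $G>0$ and this ratio is non-decreasing. It is *new better than used* (NBU) if $G(a+y)\le G(a)G(y)$ for all $a,y$. IFR implies NBU.

Let $c$ be the coefficient of variation of $L$. The equilibrium survival function $G_e(y)=m^{-1}\int_y^\infty G$ has mean

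$$m_e=\frac1m\int_0^\infty G(a)m(a)\,da=\frac{m(1+c^2)}2,$$

and we write $M_e(w)=\int_0^wG_e$.

## 3 Results

### 3.1 Immediate implementation in the deterministic model

**Theorem 1.** *Consider (1)–(5) under the assumptions of Section 2.1. If $\rho<\infty$ and $K^*\ge\rho K$, then every admissible control satisfies*

$$J^*(t)\le J(t)\qquad\text{for all }t\in[0,T].$$

*Moreover:*

1. *If $L$ is NBU, then $\rho\le2$.*
2. *If $L$ is IFR, then $\rho=2/(1+c^2)$.*
3. *If $L$ is DFR, then $\rho=\sup_am(a)/m$.*
4. *If $L$ is exponential, then $\rho=1$. If also $H(T)>0$, immediate implementation with $K^*=K$ is the only admissible minimizer of $J(T)$, up to null sets.*

Two lemmas are needed, and both also apply to the stochastic model. Put

$$D(t)=\int_0^t(N^*-N)^+.$$

The first lemma deals with the feedback from prevalence to new infections.

**Lemma 1.** *Suppose that, on $[0,T]$,*

$$B^*\le B\qquad\text{and}\qquad A^*-A\le D.\tag{7}$$

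*Then $N^*\le N$, $A^*\le A$ and $J^*\le J$ on $[0,T]$. This holds in the deterministic model and for each realization of coupled stochastic epidemics.*

*Proof.* Integration by parts gives

$$\Lambda(t)=\beta(t)(A+B)(t)+\int_{(0,t]}(A+B)\,d(-\beta).\tag{8}$$

The weights in (8) are non-negative with total $\beta(0)$, and $D$ is non-decreasing. Hence $\Lambda^*-\Lambda\le\beta(0)D$. It suffices to show that $D\equiv0$.

In the deterministic model, $J^*-J\le S(0)\beta(0)D$. By (2), the same bound holds for $N^*-N$, so Gronwall's inequality gives $D\equiv0$.

In the stochastic model, $N$ and $N^*$ are right-continuous step functions. If $N^*>N$ at some time, there is a first such time $t_0$. Then $D(t_0)=0$, so $\Lambda^*\le\Lambda$ on $[0,t_0]$. Everyone infected by $t_0$ in the starred epidemic is infected no later in the other. The latent periods agree, so $N^*(t_0)\le N(t_0)$, a contradiction. ∎

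The second lemma compares two cases with onset times $s^*$ and $s$ and a common infectious period. The age of the first opportunity to isolate is $Z$. The starred control takes this opportunity if it occurs by time $\tau$, and the other control isolates at an age $Z'\ge Z$. We write $\wedge$ for the minimum.

**Lemma 2.** *Let $s,s^*\in[0,\infty]$, $t,\tau\ge0$, $L>0$ and $0\le Z\le Z'\le\infty$. Put $Z^*=Z$ if $s^*+Z\le\tau$, and $Z^*=\infty$ otherwise. With $h^*=(t-s^*)^+$, $h=(t-s)^+$ and $w=(t-\tau)^+$,*

$$L\wedge Z^*\wedge h^*-L\wedge Z'\wedge h\ \le\ (h^*-h)^++(L-Z')^+\wedge w-(L-Z^*)^+\wedge w.\tag{9}$$

*Proof.* Replacing $h$ by $h^*$ lowers the left side by at most $(h^*-h)^+$. It therefore suffices to take $h=h^*$.

If $Z^*=\infty$, then $Z'>\tau-s^*$, so $h^*-Z'\le w$. The left side is $(L\wedge h^*-Z')^+\le(L-Z')^+\wedge w$, as required.

If $Z^*=Z<\infty$, the left side is minus the length of $[Z,L\wedge Z'\wedge h^*)$. This settles the case $w=0$. If $w>0$, then $Z+w\le h^*$, and so

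$$[Z,\,L\wedge(Z+w))\ \subseteq\ [Z,\,L\wedge Z'\wedge h^*)\ \cup\ [Z',\,L\wedge(Z'+w)).$$

Comparing lengths gives (9). ∎

#### 3.1.1 Proof of Theorem 1

The inequality $J^*\le J$ follows from Lemma 1 and the next two propositions.

**Proposition 1** (Traveller isolation). *We have $B^*\le B$. If $H(T)>0$ and $B^*(T)=B(T)$, then $u_2=u_2^*$ almost everywhere.*

*Proof.* We have $U_2(t)\le(u_{2\max}\int_0^t\theta)\wedge U_{2\max}=U_2^*(t)$. Let $P(t)=\int_0^tp\theta(1-u_2)$. Then

$$P(t)-P^*(t)=p(t)(U_2^*-U_2)(t)+\int_{(0,t]}(U_2^*-U_2)\,d(-p)\ge0.$$

By (4), $B(t)-B^*(t)=\int_0^tH(t-s)(P-P^*)(s)\,ds\ge0$. If $H(T)>0$, equality at $T$ forces $P\equiv P^*$, and hence $u_2=u_2^*$ almost everywhere. ∎

**Proposition 2** (Community isolation). *If $K^*\ge\rho K$, then $A^*-A\le D$.*

*Proof.* We match cases in the two epidemics by their rank of onset. For $x>0$, let $s_x=\inf\{s\le T:N(s)\ge x\}$, with $\inf\emptyset=\infty$, and define $s_x^*$ similarly. Extend $u_1$ by zero after $T$. Let $\xi$ be a unit exponential variable independent of $L$, and set

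$$Z=\xi/\bar u,\qquad Z_x'=\inf\Bigl\{a:\int_0^au_1(s_x+y)\,dy\ge\xi\Bigr\}\ \ge Z,$$

with $Z'_x=\infty$ if $s_x=\infty$. Define $Z_x^*$ as in Lemma 2, with $\tau=\tau_1$. Equations (3) and (5) give

$$A(t)=\int_0^\infty\mathbb E\bigl[L\wedge Z_x'\wedge(t-s_x)^+\bigr]dx,\qquad U_1(T)=\int_0^\infty\mathbb P(Z_x'<L)\,dx,$$

and likewise for the starred quantities. Since $s_x\le r$ exactly when $x\le N(r)$, we also have

$$\int_0^\infty\bigl[(t-s_x^*)^+-(t-s_x)^+\bigr]^+dx=\int_0^t\bigl|\{x:s_x^*\le r<s_x\}\bigr|\,dr=D(t).\tag{10}$$

Let $w=(t-\tau_1)^+$. If $w=0$, the result follows by taking expectations in (9) and integrating over $x$.

Suppose that $w>0$. Then $\tau_1<T$, so $U_1^*(T)=K^*$. Since $Z_x'$ is independent of $L$,

$$\mathbb E[(L-Z_x')^+\wedge w]\le\overline M(w)\,\mathbb P(Z_x'<L).$$

On $[0,\infty)$, the variable $Z_x^*$ has the density $f_x(a)=\bar ue^{-\bar ua}\mathbf 1_{\{a\le\tau_1-s_x^*\}}$. This density is non-increasing, so it is a positive mixture of indicators of intervals $[0,b]$. By the definition of $\underline M$,

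$$\mathbb E[(L-Z_x^*)^+\wedge w]=\int_0^\infty f_x(a)G(a)M_a(w)\,da\ \ge\ \underline M(w)\,\mathbb P(Z_x^*<L).$$

Integrating (9) now gives

$$A^*(t)-A(t)\le D(t)+\overline M(w)K-\underline M(w)K^*\le D(t).\qquad∎$$

It remains to prove statements 1–4. We use the fact that if a ratio of two non-negative functions is monotone, then the ratio of their integrals over $[0,w]$ is monotone in the same direction.

*Statement 1.* The set $\{(a,y)\in[0,b]\times[0,w]:a+y<L\}$ contains the interior of a triangle with legs $L\wedge b$ and $L\wedge w$. These are both non-decreasing in $L$, so Chebyshev's association inequality gives

$$\int_0^b\!\!\int_0^wG(a+y)\,dy\,da\ge\tfrac12\mathbb E[(L\wedge b)(L\wedge w)]\ge\tfrac12M_0(b)M_0(w).$$

Thus $\underline M\ge M_0/2$ for every distribution. For NBU periods, $\overline M=M_0$.

*Statement 2.* Here $M_a(w)$ is non-increasing in $a$. Hence $\overline M=M_0$, and the infimum defining $\underline M$ is approached as $b\to\infty$, giving $\underline M=M_e$. The ratio $G_e(y)/G(y)=m(y)/m$ is non-increasing, and $G_e$ vanishes wherever $G$ does. Therefore $M_0(w)/M_e(w)$ increases to $m/m_e=2/(1+c^2)$.

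*Statement 3.* Here $M_a(w)$ is non-decreasing in $a$, so $\underline M=M_0$. Since $G(a+y)/G(y)$ is non-decreasing in $y$, the ratio $M_a(w)/M_0(w)$ increases to $m(a)/m$.

*Statement 4.* Statement 2 gives $\rho=1$. Let $K^*=K$ and suppose that $J(T)=J^*(T)$. Since $A\ge A^*$ and $B\ge B^*$, equation (8) forces $A(T)=A^*(T)$ and $B(T)=B^*(T)$. Proposition 1 then gives $u_2=u_2^*$ almost everywhere.

For $G(a)=e^{-\mu a}$, we have

$$I_1=N-\mu A-U_1,\qquad U_1\le(\bar uA)\wedge K,\qquad U_1^*=(\bar uA^*)\wedge K.$$

So $\Delta=A-A^*\ge0$ satisfies $U_1-U_1^*\le\bar u\Delta$ and

$$\dot\Delta=(N-N^*)-\mu\Delta-(U_1-U_1^*)\ge-(\mu+\bar u)\Delta.$$

As $\Delta(T)=0$, it follows that $\Delta\equiv0$. Then $0\le N-N^*=U_1-U_1^*\le0$. Thus $U_1=U_1^*$ and $I_1=I_1^*>0$, which gives $u_1=u_1^*$ almost everywhere. ∎

### 3.2 Sharpness of the budget factor

Define

$$\rho_-=\max\Bigl\{\sup_a\frac{m(a)}m,\ \frac m{m_e}\Bigr\}.$$

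The examples in the next theorem differ from the model of Adu-Boahen et al. (2026) only in the distribution of $L$.

**Theorem 2.** *Fix $G$ with finite mean, and let $0<r<\rho_-$. Take $\ell=0$ and $H(a)=e^{-\gamma a}$. There are constant parameters with $\gamma>1/m$, positive initial values, a horizon and budgets with the following property. Some admissible piecewise constant control gives a strictly smaller $J(T)$ than every on–off control with $U_1(T)\le rK$ and $U_2(T)\le U_{2\max}$.*

*Furthermore, $\rho_-=\rho$ if $L$ is IFR or DFR, and $\rho_->1$ unless $L$ is exponential.*

#### 3.2.1 Proof of Theorem 2

For IFR periods $m(a)\le m$ and $m_e\le m$, and for DFR periods $m_e\ge m$. So $\rho_-=\rho$ in both cases, by Theorem 1.

If $\rho_-\le1$, then $m(a)\le m$ everywhere, while its weighted average $m_e$ is at least $m$. Hence $\int_a^\infty G=mG(a)$ for almost every $a$, and $L$ is exponential.

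We construct the examples first with a prescribed onset curve, and then realize this curve in the full model.

*Step 1: choosing an isolation window.* Let $N^0(t)=1+\kappa(t-\sigma)^+$, with $\kappa,\sigma>0$. Without isolation, the prevalence and the total remaining infectious time are

$$I^0(s)=\int_{[0,s]}G(s-x)\,dN^0(x),\qquad R^0(s)=\int_{[0,s]}\int_s^\infty G(y-x)\,dy\,dN^0(x).$$

We claim that $\kappa,\sigma$, a number $b>0$ and a bounded interval $W$ can be chosen so that

$$\int_0^bI^0>r\int_WI^0,\qquad\int_0^bR^0<\int_WR^0.\tag{11}$$

Suppose first that $r<r'<m(a)/m$ for some $a$ and $r'$. Take $\kappa=1$, $\sigma=a+1$, $W=[a,a+\delta]$ and $b=r'G(a)\delta$. As $\delta\downarrow0$, the four integrals in (11), divided by $G(a)\delta$, tend in order to $r'$, $1$, $r'm$ and $m(a)$. So (11) holds for small $\delta$.

Otherwise, choose $r'$ with $r<r'<m/m_e$, and then $b$ so large that $r'\int_0^bG(a)m(a)\,da<m\int_0^bG$. Put $q=\int_0^bG/r'$, $\sigma=b$, $W=[b,b+\delta]$ and $\kappa=2q/\delta^2$. Then $\int_0^bI^0=r'q$ and $\int_0^bR^0<mq$. As $\delta\downarrow0$, we have $\int_WI^0\to q$ and $\int_WR^0\to mq$. Again (11) holds for small $\delta$.

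*Step 2: choosing the rate and budget.* Let $R_T^0$ be $R^0$ with the inner integral stopped at $T$. By monotone convergence, we can fix $T>\max\{\sigma,b,\sup W\}$ so that (11) holds with $R_T^0$ in place of $R^0$.

For an interval $V$, let $U^V$ and $A^V$ be the values of $U_1(T)$ and $A(T)$ given by (3) and (5) when $N=N^0$ and $u_1=\bar u\mathbf 1_V$. Expanding the exponential in (3) gives

$$U^V=\bar u\int_VI^0+O(\bar u^2),\qquad A^V=\int_0^TI^0-\bar u\int_VR_T^0+O(\bar u^2).$$

We can therefore fix a small $\bar u$, and then $K$ and $\eta>0$, such that

$$U^W<K-\eta,\qquad U^{[0,b]}>rK+\eta,\qquad A^{[0,b]}>A^W+\eta.$$

Now $U^{[0,\tau]}$ is non-decreasing in $\tau$, and $A^{[0,\tau]}$ is non-increasing. So for every $\tau\in[0,T]$,

$$U^{[0,\tau]}>rK+\eta\qquad\text{or}\qquad A^{[0,\tau]}>A^W+\eta.\tag{12}$$

*Step 3: the full model.* For large $n$, take

$$S(0)=n,\quad I_1(0)=I_2(0)=1,\quad\beta=n^{-2},\quad\gamma=n,\quad p=\tfrac12,\quad\theta=2\kappa n^2,$$

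with $u_{2\max}=1-1/n$ and $U_{2\max}=\theta u_{2\max}\sigma$. Then $u_2^*$ switches off at $\sigma$. Error terms below are uniform over times and controls.

From $\dot I_2=\kappa n^2(1-u_2)-nI_2$, we obtain $B=O(n)$ for every control, and

$$B^*(t)=\kappa n(t-\sigma)^++O(1).$$

Also $J=n(1-e^{-(A+B)/n^2})\le(A+B)/n$ and $A(t)\le\int_0^t(1+J)$. Gronwall's inequality gives $A=O(1)$, and hence $J=B/n+O(1/n)$.

Consequently, any control with $B=B^*+O(1)$ has $N=N^0+O(1/n)$. By (6), its values of $U_1(T)$ and $A(T)$ are within $O(1/n)$ of those for the prescribed onset curve. In particular, $v=(\bar u\mathbf 1_W,u_2^*)$ is admissible for large $n$, and $A^v(T)=A^W+O(1/n)$.

Suppose that an on–off control within the stated budgets has $J(T)\le J^v(T)$. Since $\beta$ is constant, this means that

$$A(T)+B(T)\le A^v(T)+B^*(T).$$

The traveller budget forces $\tau_2\le\sigma$, so $I_2\ge I_2^*$. It follows that $A(T)\le A^v(T)$, and that $0\le B-B^*\le A^v(T)=O(1)$ on $[0,T]$. The approximation above therefore applies, and gives

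$$U^{[0,\tau_1]}\le rK+O(1/n),\qquad A^{[0,\tau_1]}\le A^W+O(1/n).$$

This contradicts (12) for large $n$. ∎

### 3.3 Immediate implementation in the stochastic model

**Theorem 3.** *Consider the model of Section 2.3, with $\beta$ and $p$ non-increasing, and fix any policy.*

*(a) If $L$ is exponential and $K^*=K$, the policy can be coupled with immediate implementation so that, almost surely, $J^*(t)\le J(t)$ for all $t\in[0,T]$.*

*(b) If $L$ is IFR, $0<\varepsilon\le1$ and $K^*\ge(1+\varepsilon)\frac2{1+c^2}K$, there is a coupling with*

$$\mathbb P\bigl(J^*(t)\le J(t)\text{ for all }t\in[0,T]\bigr)\ge1-Ce^{-c_0\varepsilon^2K}.$$

*Here $C,c_0>0$ are absolute constants. In particular, they do not depend on the population size, the horizon, the distributions or the policy.*

For part (b) we need a concentration bound that is uniform in $w$.

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent copies of $X>0$, with survival function $Q$ and mean $\nu<\infty$. Suppose that $\int_y^\infty Q\le\nu Q(y)$ for all $y$. For $0<\eta\le1$,*

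$$\mathbb P\Bigl(\exists w>0:\Bigl|\frac1n\sum_kX_k\wedge w-\mathbb E[X\wedge w]\Bigr|>\eta\,\mathbb E[X\wedge w]\Bigr)\le C_1e^{-c_1n\eta^2},$$

*with absolute constants $C_1,c_1>0$.*

*Proof.* Rescale so that $\nu=1$. The hypothesis is a differential inequality which gives $\int_y^\infty Q\le e^{-y}$. Hence $Q(y)\le e^{1-y}$ and $\mathbb E[X\wedge w]\ge1-e^{-w}\ge(w\wedge1)/2$.

Let $\hat Q$ be the empirical survival function, and put $f=\int_0^\infty|\hat Q-Q|$. The deviation in the lemma is $|\int_0^w(\hat Q-Q)|$, which is at most $(w\|\hat Q-Q\|_\infty)\wedge f$. The event therefore requires $\|\hat Q-Q\|_\infty>\eta/2$ or $f>\eta/2$.

The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\|\hat Q-Q\|_\infty>x)\le2e^{-2nx^2}$ for $x>0$ (Massart, 1990). This bounds the first possibility.

For the second, $\mathbb Ef\le n^{-1/2}\int_0^\infty\sqrt Q\le3n^{-1/2}$. Changing $X_k$ to $X_k'$ changes $f$ by at most $|X_k-X_k'|/n$. So the Doob martingale differences of $f$ satisfy $|d_k|\le(X_k+1)/n$. For $0\le\lambda\le n/2$,

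$$\mathbb E[e^{\lambda d_k}\mid X_1,\dots,X_{k-1}]\le1+\frac{\lambda^2}{2n^2}\mathbb E\bigl[(X+1)^2e^{(X+1)/2}\bigr]\le e^{C_2\lambda^2/n^2},$$

where $C_2\ge1$ is absolute by the tail bound on $Q$. Markov's inequality with $\lambda=n\eta/(4C_2)$ gives

$$\mathbb P(f>\eta/2)\le\exp\Bigl(-\frac{n\eta^2-12\sqrt n\,\eta}{16C_2}\Bigr),$$

which has the required form. ∎

#### 3.3.1 Proof of Theorem 3

By Lemma 1, it suffices to establish (7). All the random inputs introduced below are independent, and are shared by the two epidemics.

**Travellers.** Use the same arrival times, and the same infectious periods for the initial travellers. Give each arrival a uniform mark on $(0,1)$, and quarantine the traveller if this mark is at most $u_2(t)$. Then $U_2^*(t)$ is the minimum of $U_{2\max}$ and the number of marks up to time $t$ that are at most $u_{2\max}$. Hence $U_2\le U_2^*$, and the admission time of the $k$th *admitted* traveller satisfies $t_k^*\ge t_k$.

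In each epidemic, give the $k$th admitted traveller a new uniform mark $V_k$ and a duration $\zeta_k$ with survival function $H$. This traveller is infectious if $V_k$ is at most the value of $p$ at admission. These inputs are unused before that admission, so each epidemic has the correct law. Since $p$ is non-increasing,

$$\mathbf 1_{\{V_k\le p(t_k^*)\}}\bigl(\zeta_k\wedge(t-t_k^*)^+\bigr)\le\mathbf 1_{\{V_k\le p(t_k)\}}\bigl(\zeta_k\wedge(t-t_k)^+\bigr),$$

where a term is zero if the admission never occurs. Summing over $k$ gives $B^*\le B$.

**Community members, part (a).** Let $Y_0$ and $Y_1$ be Poisson processes of rates $\mu=1/m$ and $\bar u$, with uniform marks on the points of $Y_1$. A jump of $Y_0(A(t))$ is a recovery. A jump of $Y_1(A(t))$ is an isolation if its mark is at most $u_1(t)/\bar u$. The person removed is chosen uniformly among those who are infectious.

At each event time, the parts of $Y_0,Y_1$ beyond $A(t)$ are independent of the history. The transition rates are therefore $\mu I_1$ and $u_1I_1$, as required. In this construction,

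$$I_1=N-Y_0(A)-U_1,\qquad U_1\le Y_1(A)\wedge K,\qquad U_1^*=Y_1(A^*)\wedge K.$$

Whenever $A^*>A$, these relations give $I_1^*-I_1\le N^*-N$. So the derivative of $(A^*-A)^+$ is at most $(N^*-N)^+$ almost everywhere. Integrating gives (7).

**Community members, part (b).** We again match cases by rank of onset, breaking ties by fixed labels. For each $k\ge1$, take an infectious period $L_k$ and a rate-$\bar u$ Poisson process of detection ages with uniform marks. Let $Z_k$ be the first detection age.

Assign these inputs to the $k$th person to become infectious. Call the onset time $s_k$, with $s_k=\infty$ if there is no such person by time $T$. The person is isolated at the first detection age $a<L_k$ whose mark is at most $u_1(s_k+a)/\bar u$. The inputs of rank $k$ are unused before $s_k$, so the law is correct. Let $Z_k'\ge Z_k$ be the isolation age, or $\infty$ if there is no isolation by $T$.

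Let $\mathcal S'$ and $\mathcal S^*$ be the sets of ranks isolated under the policy and under immediate implementation. Almost surely no two detections are simultaneous, so

$$\mathcal S^*=\{k:Z_k<L_k,\ s_k^*+Z_k\le\tau_1\}.$$

Summing (9) over ranks, and using the discrete form of (10), gives

$$A^*(t)-A(t)\le D(t)+\sum_{k\in\mathcal S'}(L_k-Z_k')\wedge w-\sum_{k\in\mathcal S^*}(L_k-Z_k)\wedge w,\tag{13}$$

where $w=(t-\tau_1)^+$. If $\tau_1=T$, both sums vanish. We bound the two sums separately, with $\eta=\varepsilon/3$. Lemma 3 applies to both $G$ and $G_e$. Indeed, $m(a)$ is non-increasing, and the mean residual life of $G_e$ at $y$ is the $G$-weighted average of $m(a)$ over $a\ge y$.

*The first sum.* Replacing $L_k$, for $k\in\mathcal S'$, by other values exceeding $Z_k'$ leaves the history under the policy unchanged. Conditional on this history, the residual periods $L_k-Z_k'$ are therefore independent, with survival functions $G(Z_k'+y)/G(Z_k')\le G(y)$. There are at most $K$ of them. By Lemma 3, except with probability $C_1e^{-c_1K\eta^2}$,

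$$\sum_{k\in\mathcal S'}(L_k-Z_k')\wedge w\le(1+\eta)KM_0(w)\qquad\text{for all }w>0.\tag{14}$$

*The second sum.* Call rank $k$ *detectable* if $Z_k<L_k$. Let $\mathcal F$ be the set of the first $K^*$ detectable ranks in the infinite sequence of inputs. Let $\mathcal G$ be generated by all the inputs other than the $L_k$, together with the variables $L_k\wedge Z_k$ and $\mathbf 1_{\{Z_k<L_k\}}$.

Up to time $\tau_1$, immediate implementation isolates each detectable person at the first detection. Thus $\tau_1$, $\mathcal S^*$ and $\mathcal F$ are $\mathcal G$-measurable. Given $\mathcal G$, the residuals $L_k-Z_k$ of detectable ranks are independent, with survival functions $G(Z_k+y)/G(Z_k)$.

On $\{\tau_1<T\}$, we have $|\mathcal S^*|=|\mathcal F|$. Suppose that $j\in\mathcal F\setminus\mathcal S^*$ and $k\in\mathcal S^*\setminus\mathcal F$. Then $j<k$, so $s_j^*\le s_k^*$. Also

$$s_k^*+Z_k\le\tau_1<s_j^*+Z_j,$$

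and hence $Z_k<Z_j$. There is therefore a $\mathcal G$-measurable bijection from $\mathcal S^*$ to $\mathcal F$ that never decreases the detection age. By the IFR property, given $\mathcal G$ and on $\{\tau_1<T\}$, the residuals indexed by $\mathcal S^*$ stochastically dominate those indexed by $\mathcal F$.

Unconditionally, the residuals indexed by $\mathcal F$ are independent and identically distributed, with survival function

$$\frac{\int_0^\infty e^{-\bar ua}G(a+y)\,da}{\int_0^\infty e^{-\bar ua}G(a)\,da}\ \ge\ G_e(y).$$

This is Chebyshev's association inequality for the density $G(a)/m$ and the non-increasing functions $e^{-\bar ua}$ and $G(a+y)/G(a)$. Lemma 3 applied to $G_e$ now shows that, except with probability $C_1e^{-c_1K^*\eta^2}$, either $\tau_1=T$ or

$$\sum_{k\in\mathcal S^*}(L_k-Z_k)\wedge w\ge(1-\eta)K^*M_e(w)\qquad\text{for all }w>0.\tag{15}$$

By the proof of statement 2 of Theorem 1, $K^*M_e\ge(1+\varepsilon)KM_0$. Also $(1-\eta)(1+\varepsilon)\ge1+\eta$. So (13)–(15) imply (7). Since $K^*\ge K$, a union bound completes the proof. ∎

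### 3.4 Connected regions

**Corollary 1.** *Consider finitely many regions, each with its own distributions, travellers, controls and budgets as above. Let the force of infection in region $i$ be $\sum_j\beta_{ij}(t)(I_{1,j}+I_{2,j})$, with each $\beta_{ij}\ge0$ non-increasing and right-continuous. Suppose that every region uses immediate implementation, with the budget required by Theorem 1 or Theorem 3. Then the corresponding inequality $J_i^*\le J_i$ holds for all regions simultaneously, against any joint control or policy within the original budgets. In the setting of Theorem 3(b), the failure probabilities are summed over regions.*

*Proof.* The proofs of (7) do not use the form of the force of infection, so they apply in each region. In part (b), we include all the inputs of the other regions in $\mathcal G$. Equation (8) then gives $\Lambda_i^*-\Lambda_i\le\sum_j\beta_{ij}(0)D_j$, and the proof of Lemma 1 applies to $\sum_jD_j$. ∎

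## 4 Discussion

We have shown that, among finite-mean infectious periods, the exponential is exactly the case in which immediate implementation is optimal for all parameter values. For IFR periods, the extra resources that compensate for a failure of optimality are modest. Table 1 lists the smallest factor that works for all parameter values in the deterministic model.

**Table 1.** Exact budget factors, from Theorems 1 and 2.

| Infectious period | Smallest factor |
|---|---|
| Exponential | $1$ |
| Gamma with shape $k\ge1$ | $2k/(k+1)$ |
| Fixed length | $2$ |
| Gamma with shape $k<1$ | $1/k$ |
| Unbounded mean residual life, such as lognormal | no finite factor |

These results give a test for the feasibility of a regional target. Suppose that the target is to keep cumulative infections below a prescribed curve. With exponential infectious periods, Theorem 3(a) shows that no adaptive policy meets the target with higher probability than immediate implementation. This is so even if the policy observes every infection. With IFR periods in the deterministic model, suppose that immediate implementation misses the target with budget $2K/(1+c^2)$. Then no control with budget $K$ can meet it.

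The factors are worst-case values. The examples in Theorem 2 are driven by importation and have little community transmission, so less extra budget may suffice in a particular region. For non-monotone failure rates we have only the bounds $\rho_-$ and $\rho$, which need not agree. We have not treated increasing transmission rates, infectiousness that varies with age, or a budget shared between regions.
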